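# Persistence Reweighting and the Price of Locality in Graph Diffusion

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph networks can reweight messages using the topology of $r$-hop neighborhoods. We determine how much this can improve information flow in the worst case. The benchmark is the best Markov chain with a prescribed stationary distribution, chosen with knowledge of the whole graph. We give an explicit $r$-hop rule, built from the persistence pairings of distance functions, whose stationary distribution is within $\varepsilon$ of the prescribed one. On every connected $n$-node graph, it matches every Laplacian eigenvalue and every cut flow of every benchmark chain up to a factor $20(r+1)^2n^{1/(r+1)}/\varepsilon$. The same holds for the commute times of irreducible reversible benchmarks. For fixed $r$ and $\varepsilon$, the order $n^{1/(r+1)}$ is optimal for the spectral gap among deterministic, isomorphism-invariant $r$-hop networks of any depth. For $r=1$, node degrees and one count from a persistence diagram at each edge already attain the optimal order $\sqrt n$, whereas plain message passing can lose a factor of order $n$.

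## 1 INTRODUCTION

A spatial graph neural network repeatedly replaces the representation of a node by a weighted average over its neighbors. The weights form a Markov chain, which governs how information spreads. A small spectral gap or a large commute time signals a bottleneck, and both are standard measures of over-squashing (Topping et al., 2022; Di Giovanni et al., 2023).

The weights usually come from node degrees or node features. Zhao et al. (2020) proposed to compute them from the persistent homology of local subgraphs. The premise of their Persistence Enhanced Graph Network (PEGN) is that loops reveal the efficiency of information flow. A connection with few loops around it is critical, while one with many loops can be bypassed.

This premise raises a quantitative question. With access to the whole graph, one can compute the fastest mixing weights by semidefinite programming (Boyd et al., 2004). *How close to that optimum can one get by inspecting $r$-hop neighborhoods?* A bottleneck is a global object, so it is not clear that a bounded radius helps at all in the worst case.

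We show that the loss is of order $n^{1/(r+1)}$ for every fixed $r$, provided that the stationary distribution may deviate from its target by a fixed $\varepsilon>0$. Our contribution has three parts.

- We construct an $r$-hop rule that, on every connected graph, competes with all chains having the target distribution at once (Theorem 1). At logarithmic radius its loss is $O(\varepsilon^{-1}\log^2 n)$.
- At one hop, we show that the mechanism behind PEGN attains the optimal order. It suffices to start from degree-based weights and boost the edges whose persistence diagram contains few early loops (Theorem 2).
- We prove a matching lower bound for every fixed radius (Theorem 3). It holds for all deterministic, isomorphism-invariant $r$-hop networks, so additional layers cannot make up for a smaller radius.

**Related Work.** Yan et al. (2025) analyze which graphs local persistence can distinguish. Work on over-squashing mostly changes the edge set (Topping et al., 2022; Barbero et al., 2024). Zosso et al. (2026) learn node weights instead, and prove that they reduce the commute time on a barbell graph.

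Boyd et al. (2004) compare the fastest chain with the maximum-degree and Metropolis–Hastings chains. Degree rules can guarantee $O(n^2)$ cover time (David and Feige, 2018), but they can lose a factor of order $n$ in the gap (Section 2.1). The closest earlier work is that of Olesker-Taylor and Zanetti (2022). They relate the optimal gap to vertex expansion, a relation sharpened by Kwok et al. (2022). They also allow an $\varepsilon$ error in the stationary distribution, and obtain gap $\Omega(\varepsilon/\mathrm{diam}^2)$ from a global breadth-first tree. We borrow this relaxation and their use of path loads and self-loops. To our knowledge, the dependence of the loss on the radius has not been determined before.

Our proofs use path comparison (Diaconis and Saloff-Coste, 1993) and a pointwise inequality in the style of Hajłasz (1996). The weights in Theorem 1 are a discounted form of bounded-distance betweenness (Brandes, 2008). The discount is a deterministic analogue of the exponential shifts used for decompositions and spanners (Miller et al., 2013; Elkin and Neiman, 2019). Spanners preserve distances, which already gives bounds like Corollary 1(b), but they need not preserve cuts or eigenvalues. Our lower bounds use covering maps, as in Angluin (1980). The main one uses BCH codes and so avoids the Erdős girth conjecture.

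**Outline.** Section 2 gives the definitions and an example. Section 3 presents the two rules, and Section 4 the lower bounds. All proofs are in the Supplementary Material after the references.

## 2 PERSISTENT HOMOLOGY AND INFORMATION FLOW

Throughout, $G=(V,E)$ is a connected simple graph with $n\ge2$ nodes and hop distance $d$. A node $u$ has neighbors $\mathcal N(u)$, degree $\Delta_u$, and balls $B_j(u)=\{z:d(u,z)\le j\}$. We fix a positive probability vector $\mu$ on $V$, called the *target*.

**Graph Setting.** A filtration inserts the nodes and edges of a graph in the order of a function value. Each node creates a component. Each edge either merges two components or creates a loop. In the first case it is *paired* with the node that created the younger component. The persistence diagrams record the values at which components and loops are born and die (Edelsbrunner and Harer, 2010).

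Consider the filtration by distance to a node $z$. At level $t$, insert the nodes at distance $t$, then their edges to level $t-1$ in uniformly random order, and then the edges within level $t$. Each node $x\ne z$ is paired with the first of its edges to the previous level. These choices are uniform and independent, and all other edges create loops. Following paired edges from $u$ gives a random shortest path from $u$ to $z$, which we denote by $\gamma_{uz}$. These pairs have zero persistence, so the diagram does not retain them.

**Measures of Information Flow.** A *chain on $G$* is a stochastic matrix $P$ with $P(u,v)=0$ unless $u=v$ or $uv\in E$. Given a positive stationary distribution $\pi$ of $P$, its Dirichlet form is
$$\mathcal E_P(f)=\tfrac12\sum_{u,v}\pi(u)P(u,v)\,(f(u)-f(v))^2 .$$
The value $\mathcal E_P(\mathbf 1_S)$ is the stationary flow out of the set $S$.

Let $0=\lambda_1(P)\le\dots\le\lambda_n(P)\le2$ be the eigenvalues of $\mathcal E_P$ relative to $\|f\|_\pi^2=\sum_u\pi(u)f(u)^2$. For reversible $P$ they are the eigenvalues of $I-P$. The *spectral gap* is $\lambda_2(P)$. If $P$ is irreducible and reversible, the commute time between nodes $a\neq b$ is
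$$C_P(a,b)=1\big/\min\{\mathcal E_P(f):f(a)=0,\ f(b)=1\},\tag{1}$$
by the commute time identity and the Dirichlet principle (Levin and Peres, 2017).

**Definition 1.** *An irreducible reversible chain $Q$ on $G$ is $(K,\varepsilon)$-competitive if its stationary distribution satisfies $\pi\ge(1-\varepsilon)\mu$, and the following hold for every chain $P$ on $G$ with stationary distribution $\mu$:*

1. *$\mathcal E_P(f)\le K\,\mathcal E_Q(f)$ for all $f:V\to\mathbb R$;*
2. *$\lambda_j(P)\le K\lambda_j(Q)$ for all $j$;*
3. *if $P$ is irreducible and reversible, then $C_Q(a,b)\le K\,C_P(a,b)$ for all $a\ne b$.*

The benchmark $P$ may be tailored to one cut or one pair of nodes, while $Q$ must serve all of them. The condition on $\pi$ puts it within total variation distance $\varepsilon$ of $\mu$.

**Local Rules.** An *arc* is an ordered pair $(u,v)$ with $u=v$ or $uv\in E$. Let $G^r_{uv}$ be the subgraph induced by $B_r(u)\cup B_r(v)$, rooted at $(u,v)$.

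**Definition 2.** *An $r$-hop rule starts with the features $h(u,v)=(n,\mu(u),\mathbf 1[u=v])$ on arcs. Each layer updates all arcs by one arbitrary function. At the arc $(u,v)$, this function receives*

- *the isomorphism type of $G^r_{uv}$, with the current features on its arcs;*
- *for $a=u$ and for $a=v$, the multiset $\{(h(a,x),h(x,a)):x\in\mathcal N(a)\}$.*

*The number of layers may depend on $n$. The last layer returns weights $\tau(u,v)\ge0$ with positive row sums. The output is the chain $Q(u,v)=\tau(u,v)/\sum_x\tau(u,x)$.*

For $r=0$ this is ordinary message passing. For general $r$ it includes any invariant choice of subgraph and filtration inside $G^r_{uv}$, followed by any vectorization, any perceptron, and a softmax. The input consists of $G$ and $\mu$ alone, without node identifiers or random features.

### 2.1 An Example on Two Cliques

Join two cliques of size $n/2$ by a perfect matching, and let $\mu$ be uniform. Consider the chain that crosses the matching with probability $1/2$ and otherwise moves to a random neighbor in its clique. Its gap is at least $1/2$.

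Now suppose that the weight of each arc is computed from invariant features of its two endpoints. The graph is vertex-transitive, so all edges receive the same weight. The $\pm1$ function separating the cliques then gives $\lambda_2(Q)\le4/n$. Thus degree rules lose a factor $n/8$, and so does the node-wise version of PEGN at any radius.

Edge-wise loops do see this bottleneck. A matching edge lies on $\Theta(n)$ four-cycles, and a clique edge lies on $\Theta(n^2)$.

## 3 PERSISTENCE REWEIGHTING

Both of our rules give each node a budget to spend on short routes starting at that node. The weight of an edge is the total amount spent on it. We first state when such weights are competitive, and then choose the routes.

### 3.1 From Routes to Message Weights

A *route* is a sequence of nodes in which consecutive nodes are adjacent. Suppose each node $u$ has a nonnegative measure $\nu_u$, of total mass at most $m$, on routes that start at $u$ and have at most $\ell$ steps. Let $\#(e,\gamma)$ be the number of times the route $\gamma$ traverses the edge $e$. Set
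$$w(e)=\sum_u\mu(u)\sum_\gamma\nu_u(\gamma)\,\#(e,\gamma),\qquad \tau(u,v)=w(uv),\qquad \tau(u,u)=\frac{2\ell m}{\varepsilon}\mu(u).\tag{2}$$
For $f:V\to\mathbb R$, let $\mathrm{en}_f(\gamma)$ be the sum of $(f(x)-f(y))^2$ over the steps $xy$ of $\gamma$. Put $g_f(u)=\sum_\gamma\nu_u(\gamma)\,\mathrm{en}_f(\gamma)$.

**Lemma 1.** *Let $0<\varepsilon\le1/2$. Suppose that for every $f$ and every edge $uv$,*
$$(f(u)-f(v))^2\le A\,\big(g_f(u)+g_f(v)\big).\tag{3}$$
*Then the chain with weights (2) is $(K,\varepsilon)$-competitive with $K=4A\ell m/\varepsilon+8\ell^2$. If (3) also holds for some non-adjacent pairs, the benchmark chains may also move between those pairs.*

Inequality (3) charges an edge only to the budgets of its two endpoints. A benchmark chain moves at most mass $\mu(u)$ into or out of $u$ in one step. Hence it cannot overdraw any budget, whichever edges it favors.

### 3.2 Weights from Persistence Pairings

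Let $k=r+1$ and $\theta=n^{1/k}$. Define the discounted volume
$$M_u=\sum_{z\in B_r(u)}\theta^{-d(u,z)},$$
and set
$$w(e)=\sum_{u}\frac{\mu(u)}{M_u}\sum_{z\in B_k(u)}\theta^{\,1-d(u,z)}\Pr[e\in\gamma_{uz}],\qquad \tau(u,u)=\frac{4k\theta}{\varepsilon}\mu(u).\tag{4}$$
The probability averages over the tie-breaking in the filtration, so the weights are deterministic. They are positive, so they can be produced by a softmax. An edge is heavy when nearby distance filtrations tend to pair it with a node and many paths $\gamma_{uz}$ pass through it. It is light when it tends to close a loop.

**Theorem 1.** *Let $r\ge0$ and $0<\varepsilon\le1/2$. The weights (4) are computed by a two-layer $r$-hop rule. For every connected graph and every target, the output is $(K,\varepsilon)$-competitive with*
$$K=\frac{20\,(r+1)^2\,n^{1/(r+1)}}{\varepsilon}.$$
*In particular, $K\le40\lceil\log_2n\rceil^2/\varepsilon$ when $r+1=\lceil\log_2n\rceil$.*

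There is no assumption on the degrees or the diameter. Particular benchmarks give bounds in terms of the graph alone. Let $\psi=\min_{0<|S|\le n/2}|\partial S|/|S|$ be the vertex expansion, where $\partial S$ is the set of nodes outside $S$ with a neighbor in $S$.

**Corollary 1.** *Let $\mu$ be uniform, and let $Q$ and $K$ be as in Theorem 1.*

*(a) If a matching of size $t$ joins $S$ to its complement, then the flow of $Q$ out of $S$ is at least $t/(Kn)$.*

*(b) For all $a\ne b$, we have $C_Q(a,b)\le Kn\,d(a,b)$.*

*(c) For a universal constant $c>0$, we have $\lambda_2(Q)\ge c\,\psi^2/(K\log n)$.*

So, up to the factor $K$, the only bottlenecks left are those caused by a shortage of nodes. The construction also competes with methods that add edges between nearby nodes, although it adds none itself.

**Corollary 2.** *Let $k,s\ge1$ be integers and $0<\varepsilon\le1/2$. There is a two-layer $(ks-1)$-hop rule whose output is $(20k^2s^2n^{1/k}/\varepsilon,\ \varepsilon)$-competitive, even when the benchmark chains may jump between any two nodes at distance at most $s$.*

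### 3.3 Weights from One-Hop Persistence Diagrams

At radius one, the diagram can replace the pairing. Fix an arc $(u,v)$ with $uv\in E$. A *cross edge* is an edge that can be written as $xy$ with $x\in\mathcal N(u)\setminus\{v\}$ and $y\in\mathcal N(v)\setminus\{u\}$.

Take the subgraph formed by the cross edges and all edges incident to $u$ or $v$. Filter it as follows. All nodes, and all edges incident to $u$ or $v$, enter at time $0$. A cross edge $xy$ enters at time $\Delta_x$, and we use the smaller time if both of its orientations qualify.

Let $\beta(u,v)$ be the number of points of the 1-dimensional diagram born in $(0,2\Delta_v]$. The subgraph at time $0$ is connected and contains all the nodes. Hence $\beta(u,v)$ equals the number of cross edges that enter by time $2\Delta_v$. Call the arc $(u,v)$ *critical* if
$$\Delta_u\le\Delta_v\qquad\text{and}\qquad\beta(u,v)<\Delta_u\Delta_v/\sqrt n .$$
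Write $\chi(u,v)$ for the indicator of this condition. Define
$$a(u)=\frac{\sqrt n}{\Delta_u}\Big(\mu(u)+\sum_{x\in\mathcal N(u)}\frac{\mu(x)}{\Delta_x}\Big),$$
$$w(uv)=a(u)+a(v)+\mu(u)\chi(u,v)+\mu(v)\chi(v,u),\qquad\tau(u,u)=\frac{68\sqrt n}{\varepsilon}\mu(u).\tag{5}$$

**Theorem 2.** *Let $0<\varepsilon\le1/2$. The weights (5) are computed by a two-layer 1-hop rule. For every connected graph and every target, the output is $(832\sqrt n/\varepsilon,\ \varepsilon)$-competitive.*

The proof follows the intuition of Zhao et al. (2020). An edge on many loops can be bypassed with little congestion. The remaining edges can all be boosted, because at most $16\sqrt n$ critical arcs leave any node.

## 4 LOWER BOUNDS

In this section the target is uniform, and the rules may have any depth.

**Theorem 3.** *Let $r\ge0$ and $k=r+1$. Let $q\ge16k^2$ be a power of two, and put $n=2q^k$. There is a connected $n$-node graph with a symmetric chain $P$ such that $\lambda_2(P)\ge1/4$, while the output $Q$ of every $r$-hop rule satisfies*
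$$\lambda_2(Q)\le 4\,n^{-1/(r+1)}.$$

The graph consists of two expanders joined by a perfect matching. Every edge has the same $r$-hop neighborhood as an edge of a hypercube, which hides the matching. Table 1 collects the resulting tight bounds.

Table 1: Optimal worst-case loss in the spectral gap, for fixed $r$ and $\varepsilon$.

| Information used | Loss | Upper bound | Lower bound |
|---|---|---|---|
| Ordinary message passing | $\Theta(n)$ | Theorem 1 | Theorem 3 |
| Degrees and edge-wise 1-hop diagrams | $\Theta(\sqrt n)$ | Theorem 2 | Theorem 3 |
| Full $r$-hop neighborhoods | $\Theta(n^{1/(r+1)})$ | Theorem 1 | Theorem 3 |

Three further examples address commute times, the role of $\varepsilon$, and large radii.

**Proposition 1.** *Let $L=2r+3$. In each part there is a connected $n$-node graph with an irreducible symmetric chain $P$ such that the output $Q$ of every $r$-hop rule satisfies the stated bound.*

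*(a) For $r\in\{0,1,2,4\}$ and infinitely many $n$, some pair of nodes has $C_Q\ge\Omega(n^{1/(r+1)})\,C_P$.*

*(b) For every $r$ and infinitely many $n$: if $Q$ has a stationary distribution $\pi\ge(1-\varepsilon)/n$ with $0\le\varepsilon\le1/2$, then*
$$\lambda_2(Q)\le1024L^2(\varepsilon+1/n)\,\lambda_2(P).$$

*(c) For every $r$, every integer $D\ge2$ and $n=DL^D$, we have $\lambda_2(Q)\le(2/D)\,\lambda_2(P)$.*

By (b), the slack $\varepsilon$ is necessary: exact uniformity costs a factor of order $n$ at every fixed radius. By (c), a loss of order $\log n/\log\log n$ remains at polylogarithmic radius.

## 5 CONCLUSION

Local loops give a provable advantage in reweighting messages. For a fixed radius $r$ and a fixed tolerance in the stationary distribution, the optimal worst-case loss against the fastest mixing chain has order $n^{1/(r+1)}$. Persistence pairings attain this order at every radius, and persistence diagrams attain it at radius one.

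These results concern the propagation matrix, and make no claim about training or classification accuracy. Two questions remain open. One is whether diagrams of degree or distance filtrations alone can attain the optimal order for $r\ge2$. The other is the exact loss at logarithmic radius, which lies between the orders $\log n/\log\log n$ and $\log^2n$.

## SUPPLEMENTARY MATERIAL

### A Proof of Lemma 1

Put $\sigma=2\ell m/\varepsilon$, $D(x)=\sum_{e\ni x}w(e)$, and $Z=\sigma+\sum_xD(x)$. By (2),
$$W(f):=\sum_{xy\in E}w(xy)(f(x)-f(y))^2=\sum_u\mu(u)g_f(u).$$
If $W(f)=0$, then (3) forces $f$ to be constant. So $Q$ is irreducible.

**Stationary distribution.** The weights are symmetric, so $Q$ is reversible, with
$$\pi(x)=\frac{\sigma\mu(x)+D(x)}{Z},\qquad\mathcal E_Q(f)=\frac{W(f)}{Z}.$$
We have $\sum_xD(x)\le2\ell m=\varepsilon\sigma$. Hence $Z\le(1+\varepsilon)\sigma$ and $\pi\ge\mu/(1+\varepsilon)\ge(1-\varepsilon)\mu$.

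**Dirichlet forms and commute times.** Let $P$ have stationary distribution $\mu$, and suppose it moves only between pairs satisfying (3). Both marginals of $\mu(u)P(u,v)$ equal $\mu$. Therefore
$$\mathcal E_P(f)\le\frac A2\sum_{u,v}\mu(u)P(u,v)\big(g_f(u)+g_f(v)\big)=A\,W(f)=AZ\,\mathcal E_Q(f).\tag{6}$$
Since $AZ\le2\sigma A\le K$, property 1 holds. Property 3 then follows from (1).

**Eigenvalues.** The ratio $\pi/\mu$ may be very large at some nodes, so the two norms are not directly comparable. However, each node $x$ on a route $\gamma$ from $u$ satisfies
$$f(x)^2\le2f(u)^2+2\ell\,\mathrm{en}_f(\gamma)$$
by Cauchy–Schwarz. The steps of $\gamma$ have at most $2\ell$ endpoints, counted with multiplicity. Summing over these endpoints, and then over routes with weights $\mu(u)\nu_u(\gamma)$, gives
$$\sum_xD(x)f(x)^2\le4\ell m\|f\|_\mu^2+4\ell^2W(f).$$
Since $4\ell m=2\varepsilon\sigma\le\sigma$, we obtain
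$$Z\|f\|_\pi^2\le2\sigma\|f\|_\mu^2+4\ell^2W(f).\tag{7}$$

Let $\lambda=\lambda_j(P)\le2$. There is a subspace of codimension $j-1$ on which $\lambda\|f\|^2_\mu\le\mathcal E_P(f)$. On this subspace, (6) and (7) give
$$\lambda\|f\|_\pi^2\le(2\sigma A+8\ell^2)\frac{W(f)}Z=K\,\mathcal E_Q(f).$$
The Courant–Fischer theorem yields $\lambda_j(Q)\ge\lambda/K$. ∎

### B Proofs of Theorem 1 and Its Corollaries

Put
$$\rho_u(z)=\frac{\theta^{1-d(u,z)}}{M_u}\quad(z\in B_k(u)),\qquad\nu_u=\sum_{z\in B_k(u)}\rho_u(z)\,\mathrm{Law}(\gamma_{uz}).$$

**The budget.** The routes have at most $\ell=k$ steps. At most $n=\theta^k$ nodes are at distance exactly $k$ from $u$, and $M_u\ge1$. So the mass of $\nu_u$ is at most $\theta(M_u+1)/M_u\le2\theta$. With $m=2\theta$, the weights (2) are exactly (4).

**The pointwise inequality.** Let $uv$ be an edge, labeled so that $M_u\le M_v$. Consider the probability distribution $p(z)=\theta^{-d(v,z)}/M_v$ on $B_r(v)$. For $z$ in this ball, $d(u,z)\le d(v,z)+1\le k$. Consequently
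$$p(z)\le\rho_u(z)\qquad\text{and}\qquad p(z)\le\rho_v(z).$$
The paths $\gamma_{uz}$ and $\gamma_{vz}$ together join $u$ to $v$ in at most $2k$ steps. Hence
$$(f(u)-f(v))^2\le2k\big(\mathrm{en}_f(\gamma_{uz})+\mathrm{en}_f(\gamma_{vz})\big).$$
Take expectations over the paths and average over $z\sim p$. This proves (3) with $A=2k$. Lemma 1 now gives the factor
$$16k^2\theta/\varepsilon+8k^2\le20k^2\theta/\varepsilon.$$

**Locality.** The first layer computes $M_u$ from $G^r_{uu}$ and keeps $n$ and $\mu(u)$. We show that the second layer can compute $w(xy)$ by evaluating (4) inside $H=G^r_{xy}$, using these stored values.

Call a pair $(u,z)$ *relevant* if some $u$–$z$ path in $G$ of length at most $k$ uses the edge $xy$. Other pairs contribute zero to $w(xy)$, whether computed in $G$ or in $H$.

Let $(u,z)$ be relevant, with witnessing path $\gamma$, and let $\gamma'$ be any $u$–$z$ path of length at most $k$. Together they form a closed route with at most $2k$ steps. Removing the step $xy$ of $\gamma$ leaves a route between $x$ and $y$ with at most $2r+1$ steps. Every node on it is within distance $r$ of $x$ or $y$. Since $H$ is induced, $\gamma'$ lies in $H$.

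Thus $G$ and $H$ have the same shortest $u$–$z$ paths. These paths determine $d(u,z)$. They also determine the law of $\gamma_{uz}$, which at each node chooses uniformly among the successors of that node on such paths. So every relevant pair contributes the same amount in $G$ and in $H$. ∎

**Proof of Corollary 1.** For (a), let $P$ swap the ends of each matching edge and fix all other nodes. Then $\mathcal E_P(\mathbf 1_S)=t/n$, and property 1 applies.

For (b), first let $a,b$ be adjacent, and let $P$ swap only these two nodes. Property 1 gives $\mathcal E_Q(f)\ge(f(a)-f(b))^2/(Kn)$, so $C_Q(a,b)\le Kn$ by (1). The general case follows from the triangle inequality for commute times.

For (c), Olesker-Taylor and Zanetti (2022) prove that every connected graph has a symmetric chain with gap at least $c\,\psi^2/\log n$, for a universal $c>0$. Apply property 2 to this chain. ∎

**Proof of Corollary 2.** Let $\theta=n^{1/k}$. Define $M_u$ and $\rho_u$ using the metric $\lceil d/s\rceil$ and its balls of radius $k-1$ and $k$, respectively. Keep the paths $\gamma_{uz}$ in $G$. The first two steps above give $m=2\theta$ and $\ell=ks$, and they prove (3) with $A=2ks$ for all pairs with $d(u,v)\le s$. Lemma 1 gives the stated factor.

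The value $M_u$ depends on a ball of radius $(k-1)s\le ks-1$, and all routes have length at most $ks$. So the locality argument applies with $r=ks-1$. ∎

### C Proof of Theorem 2

The first layer computes the degrees. Every term of (5) is then determined by $G^1_{uv}$ and its features.

**Few arcs are critical.** We show that at most $16\sqrt n$ critical arcs leave any node $u$. This is clear if $\Delta_u\le\sqrt n$, so assume $\Delta_u>\sqrt n$. For an integer $i\ge0$, put $b=2^i\Delta_u$ and
$$I=\{v:(u,v)\text{ is critical and }b\le\Delta_v<2b\},\qquad t=|I|.$$
Let $T$ be the number of triples $(v,x,y)$ with $v,x\in I$ and $y$ adjacent to both. By Cauchy–Schwarz,
$$T=\sum_y|\mathcal N(y)\cap I|^2\ge\frac1n\Big(\sum_{v\in I}\Delta_v\Big)^2\ge\frac{t^2b^2}{n}.$$

Now fix $v\in I$. There are $\Delta_v$ triples with $x=v$, and $t\le\Delta_u\le\Delta_v$ triples with $y=u$. In every other triple, $xy$ is a cross edge of $(u,v)$ with $\Delta_x<2b\le2\Delta_v$. Each cross edge arises from at most two ordered pairs $(x,y)$. So the number of triples starting with $v$ is at most
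$$2\Delta_v+2\beta(u,v)\le2\Delta_v\Big(1+\frac{\Delta_u}{\sqrt n}\Big)\le\frac{8b\Delta_u}{\sqrt n}.$$
Comparing the two bounds on $T$ gives $t\le8\sqrt n\,2^{-i}$. Summing over $i$ proves the claim.

**The budget.** Let $\nu_u$ be $\sqrt n$ times the law of a two-step simple random walk from $u$, plus a unit mass on each critical arc $(u,v)$. We may take $\ell=2$ and $m=17\sqrt n$. The weights (2) are then exactly (5).

**The pointwise inequality.** Write $\delta_{xy}=(f(x)-f(y))^2$. For every node $u$,
$$g_f(u)\ge\frac{\sqrt n}{\Delta_u}\sum_{x\in\mathcal N(u)}\Big(\delta_{ux}+\frac1{\Delta_x}\sum_{y\in\mathcal N(x)}\delta_{xy}\Big).\tag{8}$$
Let $uv$ be an edge with $\Delta_u\le\Delta_v$. If $(u,v)$ is critical, then $\delta_{uv}\le g_f(u)$.

Otherwise $\beta(u,v)\ge\Delta_u\Delta_v/\sqrt n$. For each cross edge counted by $\beta(u,v)$, choose one orientation $(x,y)$ with $x\in\mathcal N(u)$, $y\in\mathcal N(v)$ and $\Delta_x\le2\Delta_v$. Let $R$ be the set of chosen pairs. Averaging over the paths $u,x,y,v$ gives
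$$\delta_{uv}\le\frac{3\sqrt n}{\Delta_u\Delta_v}\sum_{(x,y)\in R}(\delta_{ux}+\delta_{xy}+\delta_{yv}).$$
Each $x$ occurs as the first entry of at most $\Delta_v$ pairs, and each $y$ as the second entry of at most $\Delta_u$ pairs. Also $1/\Delta_v\le2/\Delta_x$ for all pairs in $R$. By (8), applied at $u$ and at $v$,
$$\delta_{uv}\le6g_f(u)+3g_f(v).$$
So (3) holds with $A=6$. Lemma 1 gives the factor $816\sqrt n/\varepsilon+32\le832\sqrt n/\varepsilon$. ∎

### D Proof of Theorem 3

Write $P_0$ for the simple random walk on $G$.

**Lemma 2.** *Let $G$ be regular and $\mu$ uniform. Suppose the rooted graphs $G^r_{uv}$ are isomorphic for all arcs with $u\ne v$. Then every $r$-hop rule outputs $(1-\alpha)I+\alpha P_0$ for some $\alpha\in[0,1]$.*

*Proof.* The graph $G^r_{uu}$ is the $r$-ball around the first root of $G^r_{uv}$, so these graphs are also isomorphic to one another. By induction on the layers, all arcs $(u,u)$ have one common feature, and all other arcs have another. The same is therefore true of the weights. ∎

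**The graph.** Let $\mathbb F$ be the field with $q$ elements. Let $G$ be the Cayley graph of the additive group $\mathbb F^k\times\mathbb F_2$ with the $q$ generators
$$s_0=(0,\dots,0;1),\qquad s_x=(x,x^3,\dots,x^{2k-1};0)\quad(x\in\mathbb F\setminus\{0\}).$$
No nonempty set of at most $2k$ generators sums to zero. This is the BCH bound (MacWilliams and Sloane, 1977), whose proof we recall. A set with sum zero cannot contain $s_0$. If it is indexed by $X\subseteq\mathbb F\setminus\{0\}$, then $\sum_{x\in X}x^i=0$ for all odd $i\le2k-1$. Squaring extends this to all $1\le i\le2k$. For $1\le|X|\le2k$, this contradicts the invertibility of the Vandermonde matrix.

**All edges look alike.** Let $\Pi:\mathbb F_2^{q}\to\mathbb F^k\times\mathbb F_2$ be the linear map sending the basis vector $e_x$ to $s_x$. Its kernel has no nonzero vector of weight at most $2r+2$.

Fix $x\in\mathbb F$, and let $U$ be the union of the Hamming balls of radius $r$ around $0$ and $e_x$. Then $\Pi(U)=B_r(0)\cup B_r(s_x)$. Any two points $a,b\in U$ differ in at most $2r+1$ coordinates, so $\Pi$ is injective on $U$. If $\Pi(a)+\Pi(b)=s_y$, then $a+b+e_y$ is a kernel vector of weight at most $2r+2$. It must vanish, so $a$ and $b$ are adjacent in the hypercube.

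Hence the neighborhood of the arc $(0,s_x)$ is isomorphic to the neighborhood of an arc in the $q$-dimensional hypercube. By translation, this holds for every arc with distinct ends. The hypercube is arc-transitive, so Lemma 2 applies.

The function $f(z;b)=(-1)^b$ has mean zero and satisfies $(I-P_0)f=(2/q)f$. Therefore
$$\lambda_2(Q)\le2/q\le4n^{-1/k}.$$

**A fast chain.** Let $P$ add $s_0$ with probability $1/2$, and otherwise add a uniformly random $s_x$ with $x\ne0$. Its eigenvectors are the characters of the group. The character indexed by $(c;b)\in\mathbb F^k\times\mathbb F_2$ has eigenvalue
$$\frac{(-1)^b+\eta_c}2,\qquad\eta_c=\frac1{q-1}\sum_{x\ne0}(-1)^{\mathrm{Tr}(c_1x+c_2x^3+\dots+c_kx^{2k-1})}.$$
Weil's bound (Lidl and Niederreiter, 1997, Theorem 5.38) states that a polynomial $p$ of odd degree over $\mathbb F$ satisfies
$$\Big|\sum_{x\in\mathbb F}(-1)^{\mathrm{Tr}\,p(x)}\Big|\le(\deg p-1)\sqrt q .$$
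Since $q\ge16k^2$, every $c\ne0$ has
$$\eta_c\le\frac{(2k-2)\sqrt q-1}{q-1}\le\frac12,$$
so its eigenvalues are at most $3/4$. The character $(0;1)$ has eigenvalue $0$. Thus $\lambda_2(P)\ge1/4$, which also shows that $G$ is connected. ∎

### E Proof of Proposition 1

In a graph of girth at least $L=2r+3$, every $G^r_{uv}$ is a tree. A covering map between two such graphs restricts to an isomorphism on each of these trees.

**(a)** For $r\in\{0,1,2,4\}$ and infinitely many $\Delta$, there are connected $\Delta$-regular graphs of girth $2r+4$ with $O(\Delta^{r+1})$ nodes. These are the complete bipartite graphs, the incidence graphs of projective planes, and the graphs of Benson (1966).

Take two copies of such a graph and an edge $ab$ lying on a cycle. Replace $ab$ and its copy $a'b'$ by $ab'$ and $a'b$. The result is a connected double cover, so its girth is at least $2r+4$ and Lemma 2 applies.

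The indicator of one copy has $\mathcal E_Q\le2/(n\Delta)$. By (1), $C_Q(a,b')\ge n\Delta/2$; if $Q=I$, the commute time is infinite. Let $P$ be the average of $P_0$ and the transposition of $a$ and $b'$. Then $\mathcal E_P(f)\ge(f(a)-f(b'))^2/(2n)$, so $C_P(a,b')\le2n$. The ratio is at least $\Delta/4$.

**(b)** For $t\ge2$, let $F$ consist of $t$ cycles of length $L$ sharing one hub. Let $G$ have two hubs $o,o'$, each with $t-1$ cycles of length $L$, and two paths of length $L$ joining $o$ to $o'$. Then $G$ is a double cover of $F$. It has $n=2+2t(L-1)$ nodes, so $tL\le n\le2tL$.

Run the rule on $F$ with the same initial values $n$ and $1/n$ as on $G$. By induction on the layers, each arc of $G$ has the feature of its image in $F$. The automorphisms of $F$ are transitive on the $2t$ arcs from the hub to its neighbors. Hence $Q(o,x)\le1/(2t)$ for all $x\in\mathcal N(o)$.

Let $S$ consist of $o$ and its $t-1$ cycles, so that $n/4\le|S|\le n/2$. Only two edges leave $S$, both at $o$. The assumption on $\pi$ gives $\pi(o)\le\varepsilon+1/n$ and $\pi(S)\pi(V\setminus S)\ge1/32$. Testing with $\mathbf 1_S$ yields
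$$\lambda_2(Q)\le\frac{32\,\pi(o)}t\le\frac{64L(\varepsilon+1/n)}n .$$

Define a symmetric chain $P$ as follows. Cycle edges incident to a hub get probability $1/(4t)$, all other edges get probability $1/4$, and the rest is holding probability. Put $T=\sum_{xy\in E}P(x,y)(f(x)-f(y))^2=n\,\mathcal E_P(f)$, and let $T_C$ be the part of this sum on a cycle $C$.

For a node $x$ on one of the $2(t-1)$ cycles, let $x^*$ be the hub of that cycle. For all other nodes let $x^*=x$. Cauchy–Schwarz gives $(f(x)-f(x^*))^2\le4tL\,T_C$ for $x\in C$, and $(f(x^*)-f(o))^2\le4LT$ for all $x$. Thus
$$\sum_x(f(x)-f(o))^2\le8tL^2T+8nLT\le16nLT .$$
So the variance of $f$ under $\mu$ is at most $16Ln\,\mathcal E_P(f)$, and $\lambda_2(P)\ge1/(16Ln)$. Combining the two bounds proves (b).

**(c)** Let $G$ be the Cartesian product of $D-1$ cycles of length $L$ and one cycle of length $DL$. The kernel of the projection from $\mathbb Z^D$ onto $G$ has no nonzero vector of $\ell_1$-norm at most $2r+2$. As in Section D, every arc with distinct ends therefore has the neighborhood of an arc of $\mathbb Z^D$, and Lemma 2 applies. With $\kappa(t)=1-\cos(2\pi/t)$, we get $\lambda_2(Q)\le\kappa(DL)/D$.

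Let $P$ take a simple random step along the long cycle with probability $1/2$, and otherwise along a uniformly chosen short cycle. Then
$$\lambda_2(P)=\min\Big\{\frac{\kappa(DL)}2,\ \frac{\kappa(L)}{2(D-1)}\Big\}.$$
We have $\kappa(L)\ge8/L^2$, $\kappa(DL)\le2\pi^2/(DL)^2$ and $D^2\ge4(D-1)$. So the minimum is $\kappa(DL)/2$, which proves (c). ∎
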